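# Mean-Field Density Estimation from a Few Pixels for Large-Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks what can be learned about the mean-field density of $N$ agents when their kernel density estimate (KDE) is read at finitely many points, called pixels, through white noise of intensity $\epsilon$. The agents are independent diffusions in $\mathbb R^n$ with a smooth bounded drift and constant isotropic noise. The kernel is Gaussian with a fixed bandwidth. The covariance of the KDE fluctuation depends on the density, so it is a second measurement. That measurement fluctuates too, which produces a hierarchy of measurements.

In the first part, we find the noise level at which each layer becomes available as $N\to\infty$. Two densities that first differ in layer $k$ can be distinguished with vanishing error if and only if $\epsilon=o(N^{1/2-2^{k-2}})$. The thresholds are thus $1,N^{-1/2},N^{-3/2},N^{-7/2},\dots$

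In the second part, we prove that the hierarchy of any $n+1$ affinely independent pixels determines every compactly supported measure. For a known drift and initial densities supported in a known ball, these pixels yield consistent estimates of the density and its gradient when $\epsilon$ decays faster than every power of $N$. For free diffusion in dimension $n\ge2$, this condition on $\epsilon$ is necessary for every finite set of pixels.

## I. Introduction

Mean-field feedback laws for large swarms need the density of the agents and its gradient. Zheng, Han and Lin [1] estimate both with a Kalman filter for the Fokker–Planck equation, using the KDE of the agents' positions as the observation. They find that the covariance of the KDE error depends on the unknown density, and they handle this by approximation. Their implementation evaluates the KDE on a grid, and they suggest downsampling transmitted densities to save communication. This raises a question. How few values of the KDE suffice, if the dependence of the covariance on the density is used as information?

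Linear systems theory gives a negative answer. A parabolic equation whose eigenvalues have unbounded multiplicity is not observable from finitely many sensors [2]. Similarly, spherical means about finitely many centers do not determine a compactly supported function in the plane [3]. Ensemble observability [4] has positive results, but it assumes that the whole distribution of the agents' outputs is measured. A pixel reports only an average.

The use of quadratic variation as an observation is well established. Picard [5] applied it to small-noise filtering with a non-injective observation function, and it underlies filtering with signal-dependent noise [6], [7]. Van Handel [8] characterized when a nonlinear filter becomes exact as the noise vanishes. Optimal rates are known for a volatility observed in noise [9] and for the parameters of a hidden volatility [10]. These works treat a fixed signal model. For populations, fluctuations have been used to learn the dynamics, such as diffusion coefficients [11], mobilities [12] and transition matrices [13].

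In a swarm, the state dimension grows with $N$ and the useful fluctuations shrink. To our knowledge, it has not been determined what part of the density survives this competition. For the model of Section III, we obtain the following results.

1. We define finite-dimensional spaces $\mathcal S_1\subset\mathcal S_2\subset\cdots$ of test functions, called virtual pixels. We determine the exact noise threshold for each space, and characterize the continuous functionals that can be estimated on a compact class of densities when $\epsilon=N^{-\gamma}$, $\gamma>0$ (Theorem 4).
2. If the pixels affinely span $\mathbb R^n$, we determine the growth of $\dim\mathcal S_k$ and show that the virtual pixels separate compactly supported measures (Theorem 5).
3. For free diffusion with $n\ge2$ and at least two pixels, every threshold with $k\geq2$ is attained by a pair of smooth densities (Theorem 6).
4. Three non-collinear pixels recover a planar density with initial support in a known ball, together with its gradient, under superpolynomially small noise. For free diffusion, no larger noise is admissible. For fixed $N$ and $\epsilon\to0$, these pixels reveal the unlabeled positions of all agents (Theorem 7).

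Our setting differs from [1] in two ways. We work in $\mathbb R^n$, with constant isotropic diffusion and no boundary. We also keep the exact law of the KDE error, which is correlated in time, and treat the white noise as a separate sensor noise.

Section II collects standard tools and Section III states the problems. Section IV establishes the thresholds. Section V treats recovery of the whole density, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\langle\mu,g\rangle=\int g\,d\mu$ and $\Gamma(f,g)=\nabla f\cdot\nabla g$. Matrices carry the Frobenius norm. Total variation distance takes values in $[0,1]$.

For a random variable, $U=O(r)$ means $\|U\|_{L^q}\le C_qr$ for every $q<\infty$. The constants may depend on the fixed model data and on the test functions involved. They do not depend on $N$, $\epsilon$, the initial density, time or the mesh.

### B. Relative entropy

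The relative entropy $H$ satisfies
$$\mathrm E_Q[F]\le H(Q|P)+\log \mathrm E_P[e^F],\qquad Q(\mathcal E)\log\frac1{P(\mathcal E)}\le H(Q|P)+\log2. \tag{1}$$
Hence, if $H(Q_N|P_N)$ is bounded and $P_N(\mathcal E_N)\to0$, then $Q_N(\mathcal E_N)\to0$.

### C. Central limit theorem in total variation

**Theorem 1** ([18], [19]). *Let $\xi_1,\xi_2,\dots$ be bounded i.i.d. random vectors with invertible covariance $V$. Suppose $\xi_1+\dots+\xi_m$ has a density for some $m$. Then the law of $N^{-1/2}\sum_{i\le N}(\xi_i-\mathrm E\xi_i)$ converges to $\mathcal N(0,V)$ in total variation.*

### D. Minimum distance estimation

**Lemma 1.** *Let $\Theta$ be a compact metric space and $\phi_1,\phi_2,\dots$ continuous real functions on it. Let $F$ be a continuous map from $\Theta$ to a metric space, with $F(\theta)=F(\theta')$ whenever all $\phi_i$ agree at $\theta$ and $\theta'$. Suppose each $\phi_i(\theta)$ has a consistent estimator $\hat\phi_i$, uniformly over a family of models in which $\theta$ may be random. Then $F(\theta)$ has a uniformly consistent estimator $F(\hat\theta)$.*

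*Proof.* Choose $\hat\theta$ in a countable dense set so that it minimizes $\sum_i2^{-i}\min(1,|\hat\phi_i-\phi_i(\cdot)|)$ up to a vanishing tolerance. By the triangle inequality, the pseudo-distance $\sum_i2^{-i}\min(1,|\phi_i(\hat\theta)-\phi_i(\theta)|)$ tends to zero in probability, uniformly. By compactness, $F$ is uniformly continuous for this pseudo-distance. ∎

## III. Problem formulation

Consider $N$ independent agents in $\mathbb R^n$,
$$dX^i_t=v(X^i_t,t)\,dt+dW^i_t,\qquad 0\le t\le T,$$
whose initial positions are i.i.d. with an unknown density $p_0$. The drift $v$ is known, smooth, and bounded together with all its derivatives. The case $v=0$ is called *free diffusion*. With $\mathcal L_t=v\cdot\nabla+\frac12\Delta$, the mean-field density solves $\partial_tp=\mathcal L_t^*p$.

Let $\mu_t=N^{-1}\sum_i\delta_{X^i_t}$. Fix a nonempty finite set $A\subset\mathbb R^n$ of pixels, and put $f_a(x)=e^{-|x-a|^2/2}$. Up to a constant factor, $\langle\mu_t,f_a\rangle$ is the KDE at $a$. The observation is
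$$dY^a_t=\langle\mu_t,f_a\rangle\,dt+\epsilon\,dB^a_t,\qquad a\in A,\quad Y_0=0,$$
where $\epsilon>0$ and $B$ is an independent standard Wiener process. A *statistic* is a measurable function of $(Y_t)_{t\le T}$. The filtration $\mathcal F_t$ is generated by $X_0$, $W$ and $B$.

**Remark 1.** Any fixed bandwidth and any constant scalar diffusion coefficient reduce to this form by rescaling space and time. This changes $\epsilon$ by a constant factor.

For a test function $g$, define the fluctuation $Z^g_t=\sqrt N\langle\mu_t-p(t),g\rangle$. Hoeffding's inequality gives an absolute constant $c>0$ with
$$\mathrm E\exp\big(c|Z^g_t|^2/\|g\|_\infty^2\big)\le2. \tag{2}$$
For Schwartz functions $f,g$, Itô's formula gives
$$dZ^g_t=Z_t^{\mathcal L_tg}\,dt+\frac1{\sqrt N}\sum_i\nabla g(X^i_t)\cdot dW^i_t,\qquad d[Z^f,Z^g]_t=\langle\mu_t,\Gamma(f,g)\rangle\,dt. \tag{3}$$
Thus the covariation of two pixels is again an average over the swarm.

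**Definition 1.** Let $\mathcal G_1=\{f_a:a\in A\}$ and $\mathcal G_{k+1}=\mathcal G_k\cup\{\Gamma(f,g):f,g\in\mathcal G_k\}$. The *virtual pixels* are the elements of $\mathcal S_k=\operatorname{span}\mathcal G_k$, and $\mathcal S=\bigcup_k\mathcal S_k$.

The *depth* of a pair of initial densities $(p_0,p_0')$ is the least $k$ such that $\langle p(t),g\rangle\ne\langle p'(t),g\rangle$ for some $g\in\mathcal S_k$ and $t\in[0,T]$. It is infinite if there is no such $k$. Finally, set
$$\gamma_k=2^{k-2}-\tfrac12 .$$

The same closure under $\Gamma$ appears as the observation space of a gradient control system [14]. To describe it here, let $E_{m,s}(x)=\exp(-m|x|^2/2+s\cdot x)$. For polynomials $P,Q$,
$$\Gamma(PE_{m,s},QE_{m',s'})=\big(\nabla P+(s-mx)P\big)\cdot\big(\nabla Q+(s'-m'x)Q\big)\,E_{m+m',s+s'}. \tag{4}$$
By induction, each element of $\mathcal G_k$ has the form $PE_{m,s}$, where $1\le m\le2^{k-1}$, $s$ is a sum of $m$ pixels, and $\deg P=2m-2$. In particular, all elements of $\mathcal S$ are analytic Schwartz functions.

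**Problem 1 (Noise thresholds).** Given $\epsilon=\epsilon_N$, determine which densities can be distinguished from $Y$ as $N\to\infty$.

**Problem 2 (Recovery of the density).** Find conditions on $A$ and $\epsilon_N$ under which $p(T)$ and its gradient can be estimated consistently.

## IV. Noise thresholds

We first construct estimators of the virtual pixels. We then show that no procedure tolerates more noise.

### A. Estimation of the virtual pixels

A *mesh* is a number $\delta=2^{-i}T$, with intervals $I_j=[j\delta,(j+1)\delta]$. An *innovation on $[s,t]$* is an $\mathcal F_t$-measurable variable with zero conditional mean given $\mathcal F_s$.

**Definition 2.** A *$\delta$-record* of $g$ is a family of statistics
$$\xi_j=\frac{\sqrt N}{\delta}\int_{I_j}\langle\mu_t,g\rangle\,dt+\nu_j+O(\delta),\qquad 0\le j<T/\delta,$$
where $\nu_j=O(\sqrt\delta)$ is an innovation on $I_j$.

Averaging consecutive entries turns a record into a record on any coarser mesh.

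By (2) and (3), $\delta^{-1}\int_{I_j}Z^g_t\,dt$ equals $Z^g_{j\delta}$, plus an innovation of size $O(\sqrt\delta)$, plus $O(\delta)$. Let $e_j$ be the sum of this innovation and $\nu_j$. Let $\zeta_j$ be the increment over $I_j$ of the martingale part of $Z^g$, and put $\alpha_j=\zeta_j-e_j$. Then
$$\xi_{j+1}-\xi_j=b_j+\alpha_j+e_{j+1}+O(\delta),\qquad b_j=\frac{\sqrt N}\delta\int_{I_j}\langle p(t+\delta)-p(t),g\rangle\,dt. \tag{5}$$

The trend $b_j$ can dominate the other terms. We say that it is *removed with loss $\vartheta\ge1$* if we have statistics $\hat b_j=b_j+O(\vartheta\delta)$. We use three methods.

- **(T1)** If $t\mapsto\langle p(t),g\rangle$ is known, take $\hat b_j=b_j$ and $\vartheta=1$.
- **(T2)** The choice $\hat b_j=0$ has loss $\vartheta=\sqrt N$.
- **(T3)** For fixed $\beta>0$ and large $N$, a local polynomial fit has loss $\vartheta=N^\beta$ on all meshes with $\vartheta^2\delta\le N^{-\beta}$. See the Appendix.

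The next lemma uses Zhou's autocovariance correction [15]. Its output has the same form as its input, so it can be iterated.

**Lemma 2.** *Let $\xi,\tilde\xi$ be $\delta$-records of $g,\tilde g\in\mathcal S$, with trends removed with loss $\vartheta$, where $\vartheta^2\delta\le1$. Put $y_j=\xi_{j+1}-\xi_j-\hat b_j$, and define $\tilde y_j$ likewise. For $s=j_0\delta$ and $t=j_1\delta$ with $j_1\ge j_0+3$, let*
$$V_{s,t}=\sum_{j=j_0}^{j_1-3}\big(y_j\tilde y_j+y_j\tilde y_{j+1}+y_{j+1}\tilde y_j\big).$$
*Then*
$$V_{s,t}=\int_s^t\langle\mu_{t'},\Gamma(g,\tilde g)\rangle\,dt'+\nu+O\big(\delta+\vartheta\sqrt\delta\,(t-s)\big), \tag{6}$$
*where $\nu=O(\sqrt{\delta(t-s)})$ is an innovation on $[s,t]$.*

*Proof.* By (5), $y_j=\alpha_j+e_{j+1}+O(\vartheta\delta)$. Dropping the last term changes each summand by $O(\vartheta\delta^{3/2})$, and the whole sum by $O(\vartheta\sqrt\delta(t-s))$.

Expand the remaining products. In the $j$-th summand, those whose factors have equal indices add up to
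$$\alpha_j\tilde\alpha_j+e_{j+1}\tilde e_{j+1}+e_{j+1}\tilde\alpha_{j+1}+\alpha_{j+1}\tilde e_{j+1}=\zeta_{j+1}\tilde\zeta_{j+1}+\alpha_j\tilde\alpha_j-\alpha_{j+1}\tilde\alpha_{j+1}.$$
The last two terms telescope to $O(\delta)$.

Every product with unequal indices is an innovation of size $O(\delta)$ on the interval with the larger index. By (3), $\zeta_j\tilde\zeta_j-\int_{I_j}\langle\mu,\Gamma(g,\tilde g)\rangle$ is also an innovation of size $O(\delta)$. Burkholder's inequality bounds the sum of all these innovations by $O(\sqrt{\delta(t-s)})$. The two omitted end intervals contribute $O(\delta)$. ∎

**Lemma 3.** *Let $k\ge2$ and let $\eta>0$ be sufficiently small. Suppose the trends of $\mathcal G_{k-1}$ can be removed with loss $\vartheta$ on all meshes with $\vartheta^2\delta\le\eta$, and that*
$$\epsilon\le N^{-\gamma_k}(\eta\vartheta^{-4})^{2^{k-2}}. \tag{7}$$
*Then for each $g\in\mathcal S_k$ and $t\in[0,T]$ there is a statistic equal to $\langle\mu_t,g\rangle+O(\eta^{1/4})$.*

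*Proof.* For $1\le j\le k-1$, choose a mesh $\delta_j\in(\delta_j^*/2,\delta_j^*]$, where
$$\delta_j^*=N\vartheta^2\Big(\frac{\eta}{N\vartheta^4}\Big)^{2^{k-1-j}}.$$
Then $\delta^*_{j+1}=\vartheta\sqrt{N\delta_j^*}$ and $\delta^*_{k-1}=\eta/\vartheta^2$. Consecutive meshes have a large ratio, and (7) gives $\delta_1^*\ge\sqrt N\epsilon$.

The increments of $Y^a$ on mesh $\delta_1$, multiplied by $\sqrt N/\delta_1$, form a record of $f_a$. Indeed, their noise is $O(\sqrt N\epsilon/\sqrt{\delta_1})=O(\sqrt{\delta_1})$.

Suppose we have $\delta_j$-records of $\mathcal G_j$, with $j\le k-2$. Apply Lemma 2 on each interval of mesh $\delta_{j+1}$ and multiply by $\sqrt N/\delta_{j+1}$. The innovation and the remainder become, respectively,
$$O\Big(\sqrt{N\delta_j/\delta_{j+1}}\Big)=O\big(\sqrt{\delta_{j+1}}\big),\qquad O\Big(\sqrt N\delta_j/\delta_{j+1}+\vartheta\sqrt{N\delta_j}\Big)=O(\delta_{j+1}).$$
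Together with coarsening, this gives $\delta_{j+1}$-records of $\mathcal G_{j+1}$. By induction, we obtain $\delta_{k-1}$-records of $\mathcal G_{k-1}$.

Now let $g=\Gamma(f,\tilde f)$ with $f,\tilde f\in\mathcal G_{k-1}$. Apply (6) on a grid interval that contains $t$ and has length comparable to $\sqrt\eta$, and divide by that length. Since $\langle\mu_{t'}-\mu_t,g\rangle=O(\sqrt{|t'-t|})$, the total error is $O(\eta^{1/4})$.

For $g=f_a$, a difference quotient of $Y^a$ over length $\epsilon\le\eta$ has error $O(\sqrt\epsilon)$. The general case follows by linearity. ∎

**Theorem 2.** *Let $k\ge1$, $g\in\mathcal S_k$ and $t\in[0,T]$. There are statistics $\hat m$ with $\sup_{p_0}\mathrm E|\hat m-\langle\mu_t,g\rangle|^2\to0$ in each of the following regimes.*

- *(i) **(Large swarm)** $N\to\infty$ and $\epsilon_N\le N^{-\gamma}$ for some $\gamma>\gamma_k$. In this regime $\hat m$ also estimates $\langle p(t),g\rangle$.*
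- *(ii) **(Fixed swarm)** $N$ is fixed and $\epsilon\to0$.*

*Proof.* For $k=1$, use the difference quotient above. Let $k\ge2$. For (i), use Lemma 3 and (T3) with $\vartheta=N^\beta$, $\eta=N^{-\beta}$ and $5\beta\,2^{k-2}=\gamma-\gamma_k$. The last assertion follows from (2). For (ii), use (T2) and choose $\eta$ so that (7) is an equality. ∎

### B. Optimality

Let $P_N,P_N'$ be the laws of $Y$ under $p_0,p_0'$, and let $\mathbf P_N,\mathbf P_N'$ be the corresponding laws of $(X,Y)$.

**Theorem 3.** *Suppose $(p_0,p_0')$ has depth at least $k$, and $\epsilon_N\ge cN^{-\gamma_k}$ for some $c>0$. Then*
$$\limsup_{N\to\infty}\|P_N-P_N'\|_{\rm TV}<1 .$$
*The same holds along any subsequence.*

The proof makes a swarm drawn from $p_0'$ imitate the pixels of a swarm drawn from $p_0$. We rotate its driving noise, which costs no entropy. We also add a feedback whose total entropy cost stays bounded as $N\to\infty$. The use of (1) with Gronwall's lemma is familiar from propagation of chaos [16].

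*Proof.* If $k=1$, Girsanov's theorem and convexity give $H(P_N|P_N')\le|A|T/(2c^2)$, and (1) applies.

Let $k=K+1\ge2$. Constants may now depend on $p_0,p_0'$ and $c$. Choose a basis $\mathbf g=(g_1,\dots,g_d)^\top$ of $\mathcal S_K$ whose initial segments are bases of $\mathcal S_1,\dots,\mathcal S_K$. This splits $\mathbb R^d$ into blocks, denoted by superscripts $(1),\dots,(K)$. The hypothesis and its time derivative give
$$\langle p(t)-p'(t),\mathbf g\rangle=0,\qquad\langle p(t)-p'(t),\mathcal L_t\mathbf g\rangle=0. \tag{8}$$

*Step 1: matching the initial values.* A nonzero element of $\mathcal S_K$ is analytic and nonconstant. Hence $\mathbf g(X_0^1)$ has invertible covariance, and the vectors $\partial_l\mathbf g(x)$ span $\mathbb R^d$ as $l$ and $x$ vary. The analytic map $(x^1,\dots,x^d)\mapsto\sum_i\mathbf g(x^i)$ therefore has rank $d$ at one point, and so almost everywhere. It follows that $\sum_{i\le d}\mathbf g(X^i_0)$ has a density.

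By Theorem 1, the laws of $Z_0^{\mathbf g}$ under $p_0$ and $p_0'$ converge in total variation to nondegenerate Gaussians. The minimum of these two laws thus has mass $\theta_N\ge\theta>0$ for large $N$.

Draw $z$ from the normalized minimum. Then draw $X_0$ and $X_0'$ from $p_0^{\otimes N}$ and $p_0'^{\otimes N}$, each conditioned on its fluctuation being $z$. Their laws are bounded by $\theta^{-1}p_0^{\otimes N}$ and $\theta^{-1}p_0'^{\otimes N}$. By (8), $\langle\mu_0,\mathbf g\rangle=\langle\mu_0',\mathbf g\rangle$.

Let $X$ follow the true dynamics, with observation $Y$. The law of $(X,Y)$ is bounded by $\theta^{-1}\mathbf P_N$.

*Step 2: the coupled swarm.* For a configuration $x\in\mathbb R^{nN}$, define
$$J(x)=N^{-1/2}\big[\nabla\mathbf g(x^1),\dots,\nabla\mathbf g(x^N)\big]\in\mathbb R^{d\times nN},\qquad\Sigma=JJ^\top .$$
The entries of $\Sigma(X_t)$ are $\langle\mu_t,\Gamma(g_l,g_m)\rangle$, and they are bounded uniformly in $N$.

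The matrices $\langle p(t),\nabla\mathbf g\nabla\mathbf g^\top\rangle$ and $\langle p'(t),\nabla\mathbf g\nabla\mathbf g^\top\rangle$ are continuous in $t$. They are positive definite, by analyticity and because $p(t),p'(t)$ are densities. Choose $c_0>0$ so that both exceed $2c_0I$ on $[0,T]$, and let $\mathcal O=\{x:\Sigma(x)>c_0I\}$. By (2), (3) and Doob's inequality,
$$\mathbf P_N(X\text{ leaves }\mathcal O)\to0,\qquad\mathbf P'_N(X\text{ leaves }\mathcal O)\to0. \tag{9}$$

On $\mathcal O$, let $\Sigma=LL^\top$ be the Cholesky factorization and put $U=L^{-1}J$. Then $UU^\top=I$. Primes indicate evaluation at $X'$. Set
$$h=\sqrt N\langle\mu'-\mu,\mathbf g\rangle,\qquad R=\sqrt N\langle\mu'-\mu,\mathcal L_t\mathbf g\rangle .$$
Let $\Lambda$ act on block $j$ as multiplication by
$$\lambda_j=N^{2^{K-j}-1},\qquad\text{so that }\lambda_K=1,\quad\lambda_j=N\lambda_{j+1}^2 .$$

Take a further independent Wiener process $W''$ in $\mathbb R^{nN}$. Let $\tau$ be the first time at which $X$ or $X'$ is outside $\mathcal O$. Before $\tau$, define
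$$\begin{aligned}
dX'&=v(X',t)\,dt+d\widetilde W+u\,dt,\\
d\widetilde W&=U'^\top U\,dW+(I-U'^\top U')\,dW'',\\
u&=-J'^\top\Sigma'^{-1}(\Lambda h+R),
\end{aligned}$$
where $v$ acts agent by agent. After $\tau$, take $u=0$ and $d\widetilde W=dW''$.

For fixed $N$, the coefficients on $\mathcal O\times\mathcal O$ have bounded Lipschitz extensions, so this system has a strong solution. The covariance rate of $\widetilde W$ is $U'^\top U'+(I-U'^\top U')=I$. By Lévy's theorem, $(\widetilde W,B)$ is a standard Wiener process.

Since $J'=L'U'$, Itô's formula gives
$$dh=-\Lambda h\,dt+(L'-L)U\,dW\quad(t<\tau),\qquad h_0=0. \tag{10}$$

*Step 3: the mismatch.* The rows of $L$ in block $j$ depend only on the leading submatrix of $\Sigma$ formed by blocks $1,\dots,j$. This dependence is Lipschitz on bounded sets of matrices exceeding $c_0I$. The entries of that submatrix are averages of elements of $\mathcal S_{j+1}$. Hence, for $t<\tau$,
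$$|(L'-L)^{(j)}|^2\le\frac CN\sum_{i\le j+1}|h^{(i)}|^2\quad(j<K),\qquad|(L'-L)^{(K)}|\le C .$$

Let $\bar h$ solve (10) on $[0,T]$ with the noise switched off after $\tau$. Put $\rho_j=\lambda_j^2\sup_t\mathrm E|\bar h_t^{(j)}|^2$, which is finite. Variation of constants and the Itô isometry give $\rho_K\le C$ and, for $j<K$,
$$\rho_j\le\frac{C\lambda_j}N\sum_{i\le j+1}\frac{\rho_i}{\lambda_i^2}\le C\rho_{j+1}+\frac CN\sum_{i\le j}\rho_i .$$
Iterating downward from $j=K-1$ yields $\sum_j\rho_j\le C+CN^{-1}\sum_j\rho_j$. For large $N$, therefore,
$$\sup_t\mathrm E\big[\mathbf 1_{t<\tau}|\Lambda h_t|^2\big]\le C. \tag{11}$$

*Step 4: the entropy cost.* Define $Y'$ by $Y'_0=0$ and
$$dY'^a=\langle\mu'_t,f_a\rangle\,dt+\epsilon\,(dB^a+w^a\,dt),\qquad w^a=\mathbf 1_{t<\tau}\,\epsilon^{-1}\langle\mu_t-\mu_t',f_a\rangle .$$
Then $Y'=Y$ up to time $\tau$. The noise assumption says $\epsilon^{-1}N^{-1/2}\le\lambda_1/c$. Consequently,
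$$|u|^2+|w|^2\le C\,\mathbf 1_{t<\tau}\big(|\Lambda h|^2+|R|^2\big). \tag{12}$$

Let $H_t$ be the entropy of the law of $(X',Y')$ on $[0,t]$ relative to $\mathbf P_N'$. For fixed $N$, the drifts $u$ and $w$ are bounded. Girsanov's theorem and Step 1 give
$$H_t\le\log\theta^{-1}+\frac12\int_0^t\mathrm E\big(|u|^2+|w|^2\big)\,ds .$$

By (8),
$$R_t=\sqrt N\langle\mu'_t-p'(t),\mathcal L_t\mathbf g\rangle-\sqrt N\langle\mu_t-p(t),\mathcal L_t\mathbf g\rangle .$$
The second term has bounded second moment, by (2) and Step 1. The first has second moment at most $C(1+H_t)$, by (1) and by (2) under $\mathbf P_N'$. With (11) and (12), Gronwall's lemma gives $H_T\le C$.

Now (9), Step 1 and (1) imply $\Pr(\tau\le T)\to0$. Suppose that along a subsequence there are events with $P_N(\mathcal E_N)\to1$ and $P_N'(\mathcal E_N)\to0$. Step 1 gives $\Pr(Y\in\mathcal E_N)\to1$, while the entropy bound gives $\Pr(Y'\in\mathcal E_N)\to0$. This is impossible, since $Y=Y'$ with probability tending to one. ∎

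We can now solve Problem 1.

**Theorem 4.** *For every finite set of pixels, the following hold.*

- *(i) **(Sharp threshold)** If $(p_0,p_0')$ has finite depth $k$, then*
$$\|P_N-P_N'\|_{\rm TV}\to1\quad\Longleftrightarrow\quad N^{2^{k-2}-1/2}\,\epsilon_N\to0 .$$
- *(ii) **(Estimable quantities)** Let $\epsilon_N=N^{-\gamma}$ with $\gamma_k<\gamma\le\gamma_{k+1}$. Let $\Pi$ be a set of densities that is compact for weak convergence of probability measures, and let $F:\Pi\to\mathbb R$ be continuous. Then $F(p_0)$ has an estimator that is consistent on $\Pi$ if and only if $F$ agrees on every pair in $\Pi$ of depth greater than $k$. In that case the consistency is uniform.*

*Proof.* (i) Necessity follows from Theorem 3 along a subsequence. For sufficiency, choose $g\in\mathcal S_k$ and $t$ at which the two densities differ. If $k=1$, use a difference quotient of $Y$.

If $k\ge2$, the trends of $\mathcal G_{k-1}$ are the same under both hypotheses, so (T1) applies. Lemma 3 with $\eta=(N^{\gamma_k}\epsilon_N)^{2^{2-k}}$ gives a single statistic that converges to $\langle p(t),g\rangle$ under $P_N$ and to $\langle p'(t),g\rangle$ under $P_N'$.

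(ii) A consistent estimator separates any pair on which $F$ differs, so Theorem 3 gives necessity. For sufficiency, apply Theorem 2(i) and Lemma 1 to the continuous functions $p_0\mapsto\langle p(t),g\rangle$, with $g\in\mathcal G_k$ and $t$ rational. ∎

**Remark 2.** Part (ii) identifies the effective output of the mean-field system. At noise $N^{-\gamma}$, the pixels allow consistent estimation of exactly the same continuous functionals as noiseless sensors of $\mathcal S_k$ applied to $p(t)$. The drift does not enter the spaces $\mathcal S_k$, the thresholds, or the estimators of Theorem 2.

## V. Recovery of the density

### A. Completeness of the virtual pixels

Let $r$ be the rank of the additive group generated by the differences of pixels. If $A$ affinely spans $\mathbb R^n$, then $r=n$ for a subset of a regular grid, and $r=|A|-1$ for generic pixels.

**Theorem 5.** *Assume that $A$ affinely spans $\mathbb R^n$.*

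- *(i) **(Growth)** There are $c,C>0$ with $c\,2^{k(n+1+r)}\le\dim\mathcal S_k\le C\,2^{k(n+1+r)}$ for all $k\ge1$.*
- *(ii) **(Completeness)** A compactly supported signed measure that annihilates $\mathcal S$ is zero.*

*Proof.* Translate so that $0\in A$. Choose $a_1,\dots,a_r\in A$ linearly independent over $\mathbb Q$, with $a_1,\dots,a_n$ a basis of $\mathbb R^n$, and put $a_0=0$.

The functions $E_{m,s}$ are linearly independent over the polynomials, as one sees by comparing growth along a generic line. Hence the $n+1+r$ functions $x_1,\dots,x_n$, $e^{-|x|^2/2}$, $e^{a_1\cdot x},\dots,e^{a_r\cdot x}$ are algebraically independent.

(i) At most $C2^{k(r+1)}$ pairs $(m,s)$ occur in $\mathcal G_k$. Each carries polynomials of degree at most $2^k$, which gives the upper bound.

For the lower bound we count leading terms, in the spirit of [17]. Call $g=PE_{m,s}$ *pure* if $P\ne0$ and $m\ge1$. Put $g^\sharp=|x|^2P_{\rm top}E_{m,s}$, where $P_{\rm top}$ is the homogeneous part of highest degree. By (4), the bracket of two pure functions is pure, and
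$$\Gamma(g,\tilde g)^\sharp=m\tilde m\,g^\sharp\tilde g^\sharp. \tag{13}$$

Write $E=E_{1,0}$ and $E'=E_{1,a}$, for a pixel $a\ne0$. Formula (4) gives
$$\begin{aligned}
\Gamma(E',\Gamma(E,E))&=2(|x|^2-1)(|x|^2-a\cdot x)\,E_{3,a},\\
\Gamma(E,\Gamma(E,E'))&=(|x|^2-a\cdot x-1)(2|x|^2-a\cdot x)\,E_{3,a}.
\end{aligned}$$
Their difference is
$$\psi_a=(a\cdot x)(|x|^2-a\cdot x+1)E_{3,a}\in\mathcal S_3 .$$

Consider the $n+1+r$ functions
$$u_j=E_{1,a_j}^\sharp=|x|^2E_{1,a_j}\quad(0\le j\le r),\qquad u_{r+j}=\psi_{a_j}^\sharp=|x|^4(a_j\cdot x)E_{3,a_j}\quad(1\le j\le n).$$
Since $u_{r+j}/(u_0^2u_j)=a_j\cdot x/|x|^2$, the field they generate contains the components of $x/|x|^2$, and hence those of $x$. It then contains $e^{-|x|^2/2}$ and every $e^{a_j\cdot x}$. By transcendence degree, the $u_j$ are algebraically independent.

Let $k\ge3$, and let $\beta$ be a multi-index with $1\le|\beta|\le2^{k-3}$. Bracket the corresponding elements of $\mathcal S_3$ along a binary tree of height at most $k-3$. By (13), this gives a pure $g_\beta\in\mathcal S_k$ with $g_\beta^\sharp$ a nonzero multiple of $u^\beta$.

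A linear relation among the $g_\beta$ would yield one among the $u^\beta$, by isolating one pair $(m,s)$ and the highest polynomial degree. So the $g_\beta$ are linearly independent. Counting them proves (i).

(ii) *Step 1: invariance.* Let $\Phi_t^a$ be the flow of the bounded analytic vector field $\nabla f_a$. Suppose a compactly supported distribution $\ell$ annihilates $\mathcal S$. For $g\in\mathcal S$, the function $t\mapsto\ell(g\circ\Phi_t^a)$ is real analytic on $\mathbb R$. Its derivatives at zero are $\ell(\Gamma(f_a,\cdot)^jg)=0$. Thus the push-forward of $\ell$ by $\Phi_t^a$ also annihilates $\mathcal S$.

*Step 2: jets.* Fix $K$. We claim that at every point, every Taylor polynomial of order $K$ is attained by an element of $\mathcal S$.

The claim fails at $x$ exactly when a nonzero distribution of order at most $K$, supported at $x$, annihilates $\mathcal S$. By Step 1, the set of such points is invariant under the flows. The vectors $\nabla f_a(x)=(a-x)f_a(x)$ span $\mathbb R^n$, so this set is open.

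Suppose it is nonempty. Choose a point in it where the space of $K$-jets of $\mathcal S$ has maximal dimension. Nearby, these spaces form a smooth proper subbundle of the jet bundle. Hence a nonzero linear differential operator of order at most $K$, with smooth coefficients, annihilates $\mathcal S$ on an open set. Its order is positive because $f_0>0$.

Take a hyperplane that is noncharacteristic for this operator at some point. Suppose $PE_{m,s}\in\mathcal S$, and that the normal derivatives of $P$ of orders $0,\dots,K-1$ vanish on the hyperplane. The equation then forces the whole Taylor series of $PE_{m,s}$ at that point to vanish, so $P=0$.

Thus $P$ is determined by $K$ polynomials in $n-1$ variables. Each pair $(m,s)$ contributes at most $C2^{k(n-1)}$ to $\dim\mathcal S_k$, so $\dim\mathcal S_k\le C2^{k(n+r)}$. This contradicts (i) for large $k$.

*Step 3: moments.* The map
$$\Psi(x)=x\exp\int_0^{|x|}\frac{e^{s^2/2}-1}{s}\,ds$$
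is a diffeomorphism of $\mathbb R^n$, and $\Psi\circ\Phi_t^0=e^{-t}\Psi$. Given a multi-index $\alpha$, Step 2 provides $g\in\mathcal S$ with $|g(\Psi^{-1}(y))-y^\alpha|\le C|y|^{|\alpha|+1}$ near zero.

If a compactly supported measure $\ell$ annihilates $\mathcal S$, Step 1 gives
$$0=e^{|\alpha|t}\int g\circ\Phi^0_t\,d\ell\ \longrightarrow\ \int\Psi^\alpha\,d\ell\qquad(t\to\infty).$$
All moments of the compactly supported measure $\Psi_*\ell$ vanish, so $\ell=0$. ∎

**Remark 3.** At noise $N^{-\gamma}$ with $\gamma\ge1$, the available space in Theorem 4(ii) has dimension of order $\gamma^{n+1+r}$. For three non-collinear pixels in the plane, this is $\gamma^5$.

### B. Perturbations of every depth

Theorem 5 shows that distinct compactly supported densities have finite depth. We now show that this depth can be arbitrarily large.

**Theorem 6.** *Let $v=0$, $n\ge2$ and $|A|\ge2$. For every $k\ge2$ and every open ball $\mathcal B$, there is $u\in C_c^\infty(\mathcal B)$ with $\int u=0$ and the following property. Any two densities whose difference is a nonzero multiple of $u$ have depth exactly $k$.*

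*Proof.* Let $G_t$ be the centered Gaussian density with covariance $tI$. Then $\langle p(t),g\rangle=\langle p_0,G_t*g\rangle$. An element $g=PE_{m,s}$ of $\mathcal G_k$ can be written as $Q(\partial)G_{1/m}(\cdot-c)$, with *center* $c=s/m$ and a nonzero polynomial $Q$. Hence
$$G_t*g=Q(\partial)G_{t+1/m}(\cdot-c). \tag{14}$$
This is a polynomial of degree at most $2^k$ times a Gaussian centered at $c$.

Choose orthonormal coordinates in which the pixels have distinct first coordinates. Let $a$ and $b$ be the pixels with the smallest and second smallest first coordinate. Bracketing $2^{k-1}-1$ copies of $f_a$ and one copy of $f_b$ along a complete binary tree gives $g_*\in\mathcal G_k$, with center
$$c^*=a+2^{1-k}(b-a).$$
The centers $c^1,\dots,c^l$ of $\mathcal G_{k-1}$ are averages of at most $2^{k-2}$ pixels. Their first coordinates equal $a_1$ or are at least $a_1+2^{2-k}(b_1-a_1)$. In particular, none equals $c^*_1$.

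Define
$$\mathcal R_c=(x_1-c_1)\partial_2-(x_2-c_2)\partial_1,\qquad D_{c,d}=\mathcal R_c\prod_{j=1}^d(\mathcal R_c^2+j^2).$$
The rotation field $\mathcal R_c$ annihilates Gaussians centered at $c$. On polynomials of degree at most $d$, it is diagonalizable with eigenvalues among $j\sqrt{-1}$, $|j|\le d$. So $D_{c,d}$ annihilates the product of any such polynomial and any such Gaussian.

An operator with polynomial coefficients preserves the form "polynomial times Gaussian centered at $c$". It raises the degree by an amount that is bounded independently of the variance. We may therefore choose $d_1,\dots,d_l$ successively so that
$$D=D_{c^l,d_l}\cdots D_{c^1,d_1}$$
annihilates $G_t*g$ for all $g\in\mathcal G_{k-1}$ and $t\ge0$. It also annihilates constants.

By (14), $D(G_t*g_*)$ is a Gaussian times a polynomial in $x$ and $(t+2^{1-k})^{-1}$. The leading coefficient in the latter variable is the principal symbol of $DQ_*(\partial)$ at $(x,c^*-x)$, where $Q_*$ corresponds to $g_*$. Up to sign, it is the product of $(Q_*)_{\rm top}(c^*-x)$ and powers of the polynomials
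$$(x_1-c^j_1)(x_2-c^*_2)-(x_2-c^j_2)(x_1-c^*_1).$$
Each is nonzero, since its $x_2$-coefficient is $c_1^*-c_1^j$.

Thus $D(G_t*g_*)$ is a nonzero analytic function for some $t\in[0,T]$. Choose $\chi\in C_c^\infty(\mathcal B)$ not orthogonal to it, and put $u=D^*\chi$. ∎

### C. Estimation of the density and its gradient

Fix a closed ball $\mathcal B$, and let $\Pi_{\mathcal B}$ be the set of densities supported in it.

**Theorem 7.** *In (i) and (ii), assume that $A$ affinely spans $\mathbb R^n$; in particular, $n+1$ pixels are allowed.*

- *(i) **(Consistency)** If $N^\gamma\epsilon_N\to0$ for every $\gamma$, there is an estimator with*
$$\sup_{p_0\in\Pi_{\mathcal B}}\mathrm E\|\hat p-p(T)\|_{H^1}^2\to0 .$$
- *(ii) **(Vanishing noise)** For fixed $N$, there is an estimator with*
$$\limsup_{\epsilon\to0}\sup_{p_0\in\Pi_{\mathcal B}}\mathrm E\|\hat p-p(T)\|^2_{H^1}\le C/N,$$
*where $C$ does not depend on $N$. Moreover, for each $t\in[0,T]$, the positions $X_t^1,\dots,X_t^N$ can be estimated consistently up to relabeling as $\epsilon\to0$.*
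- *(iii) **(Necessity)** Let $v=0$, $n\ge2$, and let $A$ be any finite set. If $N^\gamma\epsilon_N\not\to0$ for some $\gamma$, then no estimator of $p(T)$ is consistent in $L^2$ for all smooth $p_0\in\Pi_{\mathcal B}$.*

*Proof.* Let $\pi(x,\cdot)$ be the density at time $T$ of an agent started at $x$. The function $\pi$ and its gradient in the second variable are continuous and have Gaussian upper bounds [20]. Hence $x\mapsto\pi(x,\cdot)$ is bounded and continuous into $H^1$.

It follows that $F(\mu)=\int\pi(x,\cdot)\,\mu(dx)$ is continuous from the compact space of probability measures on $\mathcal B$ into $H^1$. Also $F(p_0)=p(T)$, and independence gives
$$\mathrm E\|F(\mu_0)-p(T)\|_{H^1}^2\le N^{-1}\sup_x\|\pi(x,\cdot)\|_{H^1}^2. \tag{15}$$

In both (i) and (ii), Theorem 2 estimates $\langle\mu_0,g\rangle$ for every $g\in\bigcup_k\mathcal G_k$, uniformly in $p_0$. These numbers determine $\mu_0$ by Theorem 5(ii). Lemma 1 gives $\hat p=F(\hat\mu)$ with $\|\hat p-F(\mu_0)\|_{H^1}\to0$ in probability, uniformly. Since $F$ is bounded, the convergence also holds in mean square. Together with (15), this proves both risk bounds.

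For the positions, apply Lemma 1 on the compact space of unordered $N$-tuples in $\mathbb R^n\cup\{\infty\}$. Use the functions $N^{-1}\sum_ig(x^i)$ with $g(\infty)=0$. They separate points by Theorem 5(ii), and Theorem 2(ii) estimates them at time $t$.

(iii) Adding a pixel if necessary, assume $|A|\ge2$. Choose $k\ge2$ with $\gamma_k\ge\gamma$. Take a smooth $p_0\in\Pi_{\mathcal B}$ that is positive in the interior of $\mathcal B$, and add a small multiple of the function $u$ from Theorem 6. This gives a pair of depth $k$ in $\Pi_{\mathcal B}$.

Convolution with $G_T$ is injective, so $p(T)\ne p'(T)$. A consistent estimator would force $\|P_N-P_N'\|_{\rm TV}\to1$, contrary to Theorem 4(i). ∎

**Remark 4.** Suppose $v=0$ and the pixels lie in a hyperplane, as any $n$ pixels do. Then a density and its mirror image produce the same law of $Y$ for all $N$ and $\epsilon$. So $n+1$ is the least number of pixels that identifies every compactly supported density under free diffusion.

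The estimator also has to be nonlinear in the setting of Theorem 6. The pairs constructed there give the same mean of $Y$, so an estimator that is continuous and affine in $Y$ has the same mean under both. Its mean square error cannot vanish under both, however small the noise.

## VI. Conclusion

The density-dependent covariance of the KDE carries information that the mean-field output misses. We identified this information as a hierarchy of virtual pixels and found the exact noise threshold of each layer. For $n+1$ affinely independent pixels, the hierarchy determines every compactly supported density. Aggregation into a few pixels therefore does not by itself conceal the agents, although the precision needed for the deeper layers grows very quickly.

The results are asymptotic, and we make no claim about numerical efficiency. Reflecting boundaries, which add local-time terms to (3), and interacting agents are not treated. It also remains open how fast $\epsilon_N$ must decay for the risk in Theorem 7(i) to reach order $1/N$.

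## Appendix: Removal of an unknown trend

We prove (T3) by local polynomial regression [21]. Put $m(t)=\langle p(t),g\rangle$. Since $m^{(l)}(t)=\langle p(t),(\partial_t+\mathcal L_t)^lg\rangle$, every derivative of $m$ is bounded uniformly in $p_0$. We have $b_j=\sqrt N\delta\,\phi(j\delta)$, where
$$\phi(t)=\delta^{-2}\int_0^\delta\!\!\int_0^\delta m'(t+s+s')\,ds\,ds' .$$
The derivatives of $\phi$ are also uniformly bounded.

Let $\vartheta=N^\beta$, $l=\lceil1/(4\beta)\rceil$ and $n_0=\lceil\vartheta^{-2}/\delta\rceil$. By assumption, $n_0\ge N^\beta$. For each $j$, choose $n_0$ consecutive indices containing $j$, which is possible for large $N$. Fit a polynomial of degree less than $l$ to $\xi_{i+1}-\xi_i$ on these indices by least squares. Its value at $j$ is
$$\hat b_j=\sum_i\omega_{ji}(\xi_{i+1}-\xi_i).$$

The weights reproduce polynomials of degree less than $l$. They satisfy $|\omega_{ji}|\le C/n_0$, because the normalized Gram matrix of the rescaled monomials converges to an invertible matrix. By (5), Taylor's formula and Burkholder's inequality,
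$$\hat b_j-b_j=O\big(\sqrt N\delta\,\vartheta^{-2l}\big)+O\big(\sqrt{\delta/n_0}\big)+O(\delta)=O(\vartheta\delta).$$
The statistics $\hat b_j$ are not adapted. This is harmless, since their errors enter only the remainder in Lemma 2.
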